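# The Minimax Error of Conditional-Value-at-Risk Estimation with Certified Reduced-Order Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how accurately the Conditional-Value-at-Risk (CVaR) of a quantity of interest (QoI) can be estimated from $n$ full-order evaluations of the QoI, given a reduced-order model (ROM) with a pointwise error bound. We assume that the uncertain parameter has a density and that the ROM and its error bound are square integrable. Computations involving only the ROM are treated as exact and free. Accuracy is measured by the worst root-mean-square error over all measurable QoIs that satisfy the bound. For every such ROM, the smallest error of any adaptive randomized estimator is $(\sigma_*+o(1))/\sqrt n$, where $\sigma_*$ is an explicit functional of the ROM. We also determine this error up to absolute constant factors for every $n$. The constant $\sigma_*$ is attained with two rounds of sampling, whereas nonadaptive estimators can lose an arbitrarily large factor. For each QoI, the optimal estimator is asymptotically at least as accurate as the importance sampling estimator of Heinkenschloss, Kramer, Takhtaganov, and Willcox. Their guaranteed variance reduction factor at level $\beta$ is never below $1-\beta$, while ours tends to zero quadratically with the ROM error bound.

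**Key words.** reduced-order models, conditional-value-at-risk, importance sampling, control variates, minimax estimation

**AMS subject classifications.** 62C20, 65C05, 65Y20

## 1. Introduction

The Conditional-Value-at-Risk at level $\beta\in(0,1)$, written $\mathrm{CVaR}_\beta$, averages the worst fraction $1-\beta$ of the outcomes of a quantity of interest (QoI) $X$. In engineering applications each value $X(\xi)$ requires an expensive solve of a full-order model (FOM). Often there is also an inexpensive reduced-order model (ROM) $X_r$ with a certificate $|X-X_r|\le\epsilon_r$. One then has to decide where to spend a limited number of FOM evaluations and how to combine them with the ROM.

Heinkenschloss, Kramer, Takhtaganov, and Willcox [9] use the certificate to construct an $\epsilon$-risk region $\mathbb G^\epsilon$ that contains all tail outcomes, and they evaluate the FOM only there. They prove that this multiplies the asymptotic Monte Carlo variance $\sigma^2_{\rm MC}[X]$ by at most $\Pr[\mathbb G^\epsilon]$ [9, Theorem 4.6]. This factor is at least $1-\beta$, even for an exact ROM.

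This paper finds the best guarantee that the certificate permits. We assume that $\xi$ has a density and that $X_r$ and $\epsilon_r$ are square integrable. As in [9, Theorem 4.6], quantities that depend only on the ROM are taken to be known exactly. We define a constant $\sigma_*$ from $X_r$, $\epsilon_r$, and $\beta$, and construct an estimator $\widehat C_n$ with $n$ FOM evaluations such that

$$
\limsup_{n\to\infty} n\,\mathbb E\big[(\widehat C_n-\mathrm{CVaR}_\beta[X])^2\big]\le\min\big\{\sigma_*^2,\ \Pr[\mathbb G^\epsilon]\,\sigma_{\rm MC}^2[X]\big\},
\qquad
\sigma_*\le\frac{\mathbb E[\epsilon_r\mathbb I_{\mathbb G^\epsilon}]}{1-\beta},
$$

for every $X$ that satisfies the certificate (Theorem 4.4). The distribution of $X$ need not be continuous.

Our main result, Theorem 5.2, shows that $\sigma_*$ is optimal for every ROM. Let $e_n$ be the smallest worst-case root-mean-square error of any adaptive randomized estimator, where the worst case is over all measurable $X$ satisfying the certificate. Then

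$$
\lim_{n\to\infty}\sqrt n\,e_n=\sigma_*,
\qquad\text{and}\qquad
\frac{\omega_n}{13}\le e_n\le 50\,\omega_n\quad\text{for all }n\ge1,
$$

where $\omega_n\le\sigma_*/\sqrt n$ is given explicitly in (4.2). The upper bounds use two rounds of FOM evaluations. Theorem 5.3 shows that one round can be worse by an arbitrarily large factor.

Several papers develop the approach of [9]. Heinkenschloss, Kramer, and Takhtaganov [8] refine the ROM in the $\epsilon$-risk region. Lee and Kramer [11] and Lee and Lee [12] build the region from confidence intervals of statistical surrogates, and Pieraccini and Vanzan [16] use it in optimization. Control variates for CVaR and for distribution functions are also established; see [2, 7] and the review by Chaudhuri and Willcox [5]. In particular, it is well understood that an accurate control variate gives a small variance. The contribution here is the optimal combination of biasing density and control variate, with a lower bound that applies to all estimators. We are not aware of an earlier result of this kind for CVaR with a general certified ROM.

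The closest optimality results concern other problems. Mathé [14] studies the optimal Monte Carlo error for integrals. Aronow and Lopatto [1] find the minimax unbiased estimator of a finite-population total whose terms lie in known intervals. They subtract the interval midpoints and sample according to the interval widths, which corresponds to the case $\lambda=0$ of our construction. For CVaR the threshold is unknown and the tail mass is constrained, and this changes both the density and the control variate. Bourigault et al. [4] learn a Neyman allocation for CVaR from a pilot sample in a finite Markov decision process. Their guarantee is pointwise and assumes a quantile margin. Our proofs also use defensive mixtures [10, 15], Bakhvalov's method of random inputs [3], Le Cam's two-point argument, and the van Trees inequality [6].

Section 2 fixes the setting. Section 3 defines $\sigma_*$ and derives the sampling scheme for a given threshold. Section 4 selects the threshold and proves the upper bounds. Section 5 proves the lower bounds and gives examples, and section 6 concludes.

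## 2. Problem formulation and background

Section 2.1 describes the admissible QoIs, section 2.2 collects facts about CVaR, and section 2.3 defines the error criterion and recalls the result of [9].

### 2.1. The ROM and the admissible quantities of interest

The parameter $\xi\in\Xi\subset\mathbb R^M$ has Lebesgue density $\rho$. We are given $X_r,\epsilon_r\in L^2_\rho(\Xi)$ with $\epsilon_r\ge0$, and we set

$$
L=X_r-\epsilon_r,\qquad U=X_r+\epsilon_r,\qquad D=U-L,\qquad
\mathcal X=\{X\text{ measurable}: L\le X\le U\}.
$$

For functions on $\Xi$, the symbols $\Pr$, $\mathbb E$, $\mathbb V$ and the $L^2$ norm $\|\cdot\|$ refer to $\rho$, unless a subscript names another density. For estimators they refer to the sampling. We write $\alpha=1-\beta$ and $x\vee y=\max\{x,y\}$, and we read $0/0$ as $0$.

### 2.2. Conditional-Value-at-Risk

Let $t_X=\mathrm{VaR}_\beta[X]=\min\{t:\Pr[X\le t]\ge\beta\}$. Following Rockafellar and Uryasev [17],

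$$
C[X]:=\mathrm{CVaR}_\beta[X]=\min_t F_X(t),\qquad F_X(t)=t+\frac1\alpha\mathbb E[(X-t)_+].
$$

The function $F_X$ is convex, with right derivative $1-\Pr[X>t]/\alpha$. Thus $t$ is a minimizer if and only if

$$
\Pr[X>t]\le\alpha\le\Pr[X\ge t].\tag{2.1}
$$

In particular $t_X$ is a minimizer, and $C[X\vee t]=\min_{s\ge t}F_X(s)$. For $X\in\mathcal X$ we have $t_L\le t_X\le t_U$ and $C[L]\le C[X]\le C[U]$.

### 2.3. Sampling-based estimators and their error

**Definition 2.1.** *An $n$-sample estimator evaluates $X$ at no more than $n$ points and returns a number $\widehat C$. Each point, and the output, is a measurable function of an internal random variable and of the values of $X$ observed so far. These functions may depend on $\rho,\beta,L,U$ in any way. The minimax error is*

$$
e_n=\inf_{\widehat C}\ \sup_{X\in\mathcal X}\big\|\widehat C-C[X]\big\|.
$$

*An estimator is nonadaptive if its points depend only on the internal random variable. The infimum over nonadaptive estimators is denoted by $e_n^{\rm non}$.*

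The $\epsilon$-risk region of [9] is $\mathbb G^\epsilon=\{U\ge t_L\}$. Put $P_\epsilon=\Pr[\mathbb G^\epsilon]\ge\alpha$. The estimator of [9] samples from $\varphi^\epsilon=\mathbb I_{\mathbb G^\epsilon}\rho/P_\epsilon$. For $t\ge t_L$, the variable $t+P_\epsilon(X-t)_+/\alpha$ has mean $F_X(t)$ under $\varphi^\epsilon$, and its variance is

$$
v_X(t)=\frac{P_\epsilon\,\mathbb E[(X-t)_+^2]-(\mathbb E[(X-t)_+])^2}{\alpha^2}.\tag{2.2}
$$

The function $v_X$ is continuous. It is nonincreasing because $(X-s)_+$ is a 1-Lipschitz function of $(X-t)_+$ for $s\ge t$. Theorem 4.6 of [9] is the inequality

$$
\sigma^2_{\rm IS}[X]:=v_X(t_X)\le P_\epsilon\,\sigma^2_{\rm MC}[X],
\qquad
\sigma^2_{\rm MC}[X]:=\frac{\mathbb V[(X-t_X)_+]}{\alpha^2},\tag{2.3}
$$

which follows from (2.2) and $P_\epsilon\le1$ for every $X\in\mathcal X$. If $\Pr[X>t_X]=\alpha$, then $P_\epsilon\ge\alpha$ gives $\sigma^2_{\rm IS}[X]\ge\mathbb V[X\mid X>t_X]$, however accurate the ROM is.

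## 3. CVaR estimation above a given threshold

This section treats the estimation of $C[X\vee t]$ for a fixed $t\ge t_L$. Section 3.1 defines the variance constant, section 3.2 derives the biasing density and control variate, and section 3.3 bounds the error.

### 3.1. The variance constant of a ROM

For $t\ge t_L$ define

$$
d_t=(U-t)_+-(L-t)_+,\qquad \mathbb B_t=\{L\le t<U\},\qquad a(t)=\alpha-\Pr[L>t].
$$

The ROM confines $(X-t)_+$ to an interval of length $d_t\le D$. On $\mathbb B_t$ it cannot decide whether $X>t$. The function $a$ is nonnegative, nondecreasing, and right-continuous, and it measures the tail mass left for $\mathbb B_t$. Indeed,

$$
q_X(t):=\Pr[L\le t<X]\le a(t)\quad\Longleftrightarrow\quad t\ge t_X.\tag{3.1}
$$

**Definition 3.1.** *Let $t\ge t_L$ and $A\ge0$. A measurable function $p:\Xi\to[0,\frac12]$ is $(t,A)$-feasible if $\mathbb E[p\,\mathbb I_{\mathbb B_t}]\le A$. Set*

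$$
J_t(p)=\frac1\alpha\mathbb E\Big[d_t\sqrt{p(1-p)}\Big],\qquad
\Sigma(t,A)=\sup\{J_t(p):p\text{ is }(t,A)\text{-feasible}\}.
$$

*The variance constant of the ROM is*

$$
\sigma_*=\sup_{t\ge t_L}\sigma(t),\qquad\text{where }\ \sigma(t)=\Sigma(t,a(t)).
$$

**Lemma 3.2.** *We have $\sigma(t)\le\sigma(t_U)$ for $t\ge t_U$. Moreover,*

$$
\frac{\mathbb E[\epsilon_r\mathbb I\{L>t_L\}]}{\alpha}\le\sigma_*\le\frac{\mathbb E[\epsilon_r\mathbb I_{\mathbb G^\epsilon}]}{\alpha},\tag{3.2}
$$

$$
\Sigma(t,A+\delta)\le\Sigma(t,A)+\|D\|\sqrt\delta/\alpha\qquad\text{for }\delta>0.\tag{3.3}
$$

*Proof.* Always $\sigma(t)\le\mathbb E[d_t]/(2\alpha)$, and $d_t$ is nonincreasing in $t$. Equality holds at $t_U$, since $\Pr[\mathbb B_{t_U}]=q_U(t_U)\le a(t_U)$. This proves the first claim. The upper bound in (3.2) follows from $d_t\le2\epsilon_r\mathbb I_{\mathbb G^\epsilon}$. For the lower bound take $t=t_L$ and $p=\frac12\mathbb I\{L>t_L\}$.

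Let $p$ be $(t,A+\delta)$-feasible. Multiplying $p$ by $A/(A+\delta)$ on $\mathbb B_t$ gives a $(t,A)$-feasible $p'\le p$ with $\mathbb E[p-p']\le\delta$. Since $\sqrt{p(1-p)}\le\sqrt{p'(1-p')}+\sqrt{p-p'}$, the Cauchy–Schwarz inequality gives (3.3). ∎

### 3.2. Deriving the biasing density and the control variate

Call $(t,A)$ *admissible* if $A>0$ or $\Pr[\mathbb B_t]=0$. For $\lambda\ge0$ define, on $\{d_t>0\}$,

$$
\ell=\lambda\,\mathbb I_{\mathbb B_t},\qquad
\kappa=\sqrt{d_t^2+\ell^2},\qquad
p=\frac{\kappa-\ell}{2\kappa},\qquad
\psi=\frac{d_t^2}{2\kappa},\tag{3.4}
$$

and set all four functions to zero elsewhere. Then

$$
\psi=d_t\sqrt{p(1-p)}=p(\kappa+\ell).\tag{3.5}
$$

As $\lambda$ runs from $0$ to $\infty$, the mass $\mathbb E[p\,\mathbb I_{\mathbb B_t}]$ decreases continuously from $\Pr[\mathbb B_t]/2$ to $0$. For an admissible pair we take $\lambda=0$ if $\Pr[\mathbb B_t]\le2A$, and otherwise we choose $\lambda$ so that this mass equals $A$. In both cases $p$ is $(t,A)$-feasible and $\mathbb E[\ell p]=\lambda A$.

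With $Z=\mathbb E[\psi]$, the biasing density, weight, and control variates are

$$
\varphi_{t,A}=\frac{\psi\rho}{Z},\qquad w=\frac Z\psi,\qquad c_s=(L-s)_++p\,d_s\quad(s\ge t).
$$

Thus $\varphi_{t,A}$ is the Neyman allocation for a variable with two values at distance $d_t$, the upper one having probability $p$. For $A=1$ we have $\lambda=0$ and $\varphi_{t,1}=d_t\rho/\mathbb E[d_t]$.

The residual is

$$
f_s=(X-s)_+-c_s=\int_s^\infty\big(\mathbb I\{X>y\}-p\big)\,\mathbb I\{L\le y<U\}\,dy.\tag{3.6}
$$

It vanishes where $d_t=0$. Hence, for independent samples $\xi^{(1)},\dots,\xi^{(N)}$ from $\varphi_{t,A}$,

$$
\widehat F(s)=s+\frac1\alpha\Big(\mathbb E[c_s]+\frac1N\sum_{j=1}^Nw(\xi^{(j)})f_s(\xi^{(j)})\Big)\tag{3.7}
$$

is unbiased for $F_X(s)$ whenever $s\ge t$. If $d_t=0$ almost everywhere, then $F_X=F_L$ on $[t,\infty)$. In that case we draw no samples and use $\widehat F=F_L$, which has no error.

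Since $p\le\frac12$, formula (3.6) gives

$$
|f_s|\le g:=d_t\,\big|\mathbb I\{X>t\}-p\big|\le d_t\qquad\text{for all }s\ge t.\tag{3.8}
$$

**Lemma 3.3.** *Let $(t,A)$ be admissible. Then $Z=\alpha\Sigma(t,A)$. If $Z>0$, then for every $X\in\mathcal X$,*

$$
\mathbb E_{\varphi_{t,A}}[(wg)^2]\le\alpha^2\,\Sigma(t,A)^2\max\{1,\ q_X(t)/A\}.
$$

*Proof.* Let $p'$ be feasible. Since $p'(1-p')+(\frac12-p')^2=\frac14$, the Cauchy–Schwarz inequality in $\mathbb R^2$ gives

$$
d_t\sqrt{p'(1-p')}-\ell p'\le\frac{\kappa-\ell}{2}=\psi-\ell p.
$$

Integrating and using $\mathbb E[\ell p']\le\lambda A=\mathbb E[\ell p]$ yields $\alpha J_t(p')\le Z$. Equality holds for $p'=p$ by (3.5).

On $\{d_t>0\}$ we have $g^2/\psi=2\kappa(\mathbb I\{X>t\}-p)^2$. By (3.4) and (3.5), $2\kappa p^2=\psi-2\ell p$ and $2\kappa(1-2p)=2\ell$. Therefore

$$
g^2/\psi=\psi+2\ell\big(\mathbb I\{X>t\}-p\big),
$$

and integration gives

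$$
\mathbb E_{\varphi_{t,A}}[(wg)^2]=Z\big(Z+2\lambda(q_X(t)-A)\big).
$$

Finally, $\psi\ge2\ell p$ by (3.5), so $2\lambda A\le Z$. The bound follows. ∎

By this lemma, computing $\sigma(t)$ for $a(t)>0$ requires only a scalar root search for $\lambda$ and integrals of ROM quantities.

### 3.3. Error analysis

**Theorem 3.4.** *Let $(t,A)$ be admissible and let $\widehat C=\inf_{s\ge t}\widehat F(s)$. For all $N\ge1$ and $X\in\mathcal X$,*

$$
\big\|\widehat C-C[X\vee t]\big\|^2\le\frac{8\,\Sigma(t,A)^2}{N}\max\{1,\ q_X(t)/A\}.
$$

*Proof.* The error is at most $\sup_{s\ge t}|\widehat F(s)-F_X(s)|$. Given $\xi\sim\varphi_{t,A}$, let $\zeta$ be uniform on $[L(\xi)\vee t,\,U(\xi)\vee t)$, and put $H=w\,d_t(\mathbb I\{X>\zeta\}-p)$. Then $|H|\le wg$, and (3.6) gives $\mathbb E[H\mathbb I\{\zeta>s\}\mid\xi]=wf_s$.

Attach such a pair $(H_j,\zeta_j)$ independently to each sample, and let $\varsigma_j$ be independent random signs. Conditional Jensen's inequality and symmetrization [18, Lemma 2.3.1] give

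$$
\alpha^2\,\mathbb E\sup_{s\ge t}|\widehat F(s)-F_X(s)|^2
\le\frac4{N^2}\,\mathbb E\sup_{s}\Big|\sum_{j=1}^N\varsigma_jH_j\mathbb I\{\zeta_j>s\}\Big|^2.
$$

Condition on the pairs and order them by decreasing $\zeta_j$. The sums on the right are then partial sums $S_k$ of independent symmetric variables. Lévy's inequality $\Pr[\max_k|S_k|>x]\le2\Pr[|S_N|>x]$ bounds the right side by $8\,\mathbb E[H^2]/N$. Now apply Lemma 3.3. ∎

*Remark 3.5.* Since $C[X\vee t_L]=C[X]$, the choice $(t,A)=(t_L,1)$ gives a nonadaptive estimator with error at most $\sqrt{8/n}\;\mathbb E[\epsilon_r\mathbb I_{\mathbb G^\epsilon}]/\alpha$.

## 4. Choosing the threshold from pilot samples

The choice $(t,A)=(t_X,a(t_X))$ is not available because $t_X$ is unknown. We therefore use a pilot sample. Section 4.1 gives a method that loses only an absolute constant at every budget. Section 4.2 gives a method that attains $\sigma_*$ as $n\to\infty$.

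### 4.1. An error bound for every budget

Define $\Gamma(t)=\alpha^{-1}\int_{t_L}^ta(s)\,ds=F_L(t)-C[L]$. The right derivative of $F_X$ is at most $a/\alpha$ on $[t_L,\infty)$. Hence, for $t\ge t_L$,

$$
0\le C[X\vee t]-C[X]\le\frac1\alpha\int_{t_X}^\infty a(s)\,\mathbb I\{s<t\}\,ds\le\Gamma(t).\tag{4.1}
$$

Balancing this bias against the sampling error leads to

$$
\omega_n=\inf_{\tau\ge t_L}\Big\{\Gamma(\tau)+\frac1{\sqrt n}\sup_{t\ge\tau}\sigma(t)\Big\}\le\frac{\sigma_*}{\sqrt n}.\tag{4.2}
$$

The pilot samples from the nested regions $\mathbb O_t=\{L\le t_L,\ U>t\}$, $t\ge t_L$. Put

$$
b(t)=\Pr[\mathbb O_t],\qquad b_X(t)=\Pr[L\le t_L,\ X>t]\le b(t).
$$

Both functions are nonincreasing and right-continuous. Since $\Pr[t_L<L\le t]\le a(t)$,

$$
b_X(t)\le q_X(t)\le b_X(t)+a(t),\qquad \Pr[\mathbb B_t]\le b(t)+a(t).\tag{4.3}
$$

For $k\ge0$ let $\tau_k=\min\{t\ge t_L:b(t)\le2^ka(t)\}$. The minimum exists by right-continuity and because $b(t_U)\le q_U(t_U)\le a(t_U)$. The sequence $\tau_k$ is nonincreasing. For $k\ge1$ let $I_k=[\tau_k,\tau_{k-1})$. Then

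$$
2^{k-1}a(t)<b(t)\le b(\tau_k)\le2^ka(t)\qquad\text{for }t\in I_k.\tag{4.4}
$$

**Lemma 4.1.** *For $k\ge1$ and $K\ge0$,*

$$
\frac1\alpha\int_{I_k}a(s)\,ds\le2^{(3-k)/2}\sigma_*,\qquad \Gamma(\tau_K)\le7\cdot2^{-K/2}\sigma_*.
$$

*Proof.* The function $p=2^{-k}\mathbb I_{\mathbb O_{\tau_k}}$ is $(\tau_k,a(\tau_k))$-feasible, and $d_{\tau_k}=U-\tau_k$ on its support. By (4.4),

$$
\alpha\sigma_*\ge2^{-(k+1)/2}\int_{\tau_k}^\infty b(s)\,ds\ge2^{(k-3)/2}\int_{I_k}a(s)\,ds.
$$

If $t\in[t_L,\tau_K)$ lies in no $I_k$ with $k>K$, then $t<\tau_k$ for all $k$, which forces $a(t)=0$. The second bound follows by summing the first over $k>K$, since $2/(1-2^{-1/2})<7$. ∎

> **Algorithm 4.1.** Two-round estimation of $\mathrm{CVaR}_\beta$ with a given budget.
>
> **Input:** $L$, $U$, $\beta$, and a budget $n\ge1$. **Output:** Estimate $\widehat C$.
>
> 1. Set $K=\lfloor\log_2n\rfloor$ and $\bar\tau=\tau_{\min\{K,4\}}$. Let $\mathcal K$ consist of the integers $5\le k\le K$ with $I_k\ne\emptyset$.
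> 2. For $k\in\mathcal K$, set $r_k=(K-k+1)^2$ and $m_k=2^{k-4}r_k$. Evaluate $X$ at $m_k$ independent samples from $\rho$ conditioned on $\mathbb O_{\tau_k}$. Let $T_k$ be the $r_k$th largest value.
> 3. Let $T$ be the smallest element of $\{\bar\tau\}\cup\bigcup_{k\in\mathcal K}\big(I_k\cap[T_k,\infty)\big)$.
> 4. Return the estimate of Theorem 3.4 with $(t,A)=(T,a(T))$ and $N=\lceil n/4\rceil$ new samples.

**Theorem 4.2.** *Algorithm 4.1 uses at most $n$ FOM evaluations and satisfies $\|\widehat C-C[X]\|\le50\,\sigma_*/\sqrt n$ for all $X\in\mathcal X$. Moreover, $e_n\le50\,\omega_n$.*

*Proof.* Since $\sum_{j\ge0}(j+1)^22^{-j}=12$, step 2 uses at most $12\cdot2^{K-4}\le3n/4$ evaluations. The total is therefore at most $\lfloor3n/4\rfloor+\lceil n/4\rceil=n$. The conditioning in step 2 is well defined by (4.4). Since $T\ge\tau_K$, (4.3) gives $\Pr[\mathbb B_T]\le(2^K+1)a(T)$, so the pair in step 4 is admissible.

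*Sampling error.* By (4.3),

$$
\max\{1,q_X(T)/a(T)\}\le1+b_X(T)/a(T).
$$

If $T=\bar\tau$, the last ratio is at most $16$. If $T\in I_k$, then $T\ge T_k$, and (4.4) bounds the ratio by $2^kS_k(T_k)$, where $S_k(t)=\Pr[X>t\mid\mathbb O_{\tau_k}]$.

Represent the values sampled for index $k$ as $Q_k(1-\upsilon_j)$, where $Q_k$ is their quantile function and the $\upsilon_j$ are independent and uniform on $(0,1)$. Since $S_k(Q_k(1-\upsilon))\le\upsilon$, we have $S_k(T_k)\le W_k$, where $W_k$ is the $r_k$th smallest $\upsilon_j$. This is a beta variable with mean at most $r_k/m_k$ and variance at most $r_k/m_k^2$. Thus $2^kW_k$ has mean at most $16$ and variance at most $256/r_k$. It follows that

$$
\mathbb E\Big[\frac{b_X(T)}{a(T)}\Big]\le16+\mathbb E\Big[\Big(\sum_{k\in\mathcal K}4^k(W_k-\mathbb EW_k)^2\Big)^{1/2}\Big]\le16+\frac{16\pi}{\sqrt6}<37.
$$

Theorem 3.4, applied conditionally on the pilot, now gives

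$$
\|\widehat C-C[X\vee T]\|\le\sqrt{8\cdot38\cdot4/n}\;\sigma_*\le35\,\sigma_*/\sqrt n.
$$

*Bias.* Let $k\in\mathcal K$ and $s\in I_k$ with $s\ge t_X$. If $T>s$, then $T_k>s$, so at least $r_k$ of the $m_k$ values exceed $s$. By (3.1), (4.3), and (4.4), each value does so with probability $b_X(s)/b(\tau_k)\le a(s)/b(\tau_k)<2^{1-k}$. Hence

$$
\Pr[T>s]\le\binom{m_k}{r_k}2^{(1-k)r_k}\le(\mathrm e/8)^{r_k}\le0.36^{\,r_k}.
$$

We use (4.1), the bound $T\le\bar\tau$, Minkowski's integral inequality, and Lemma 4.1 to obtain

$$
\|C[X\vee T]-C[X]\|\le2^{-K/2}\sigma_*\Big(7+2^{3/2}\sum_{j\ge0}2^{j/2}\,0.6^{(j+1)^2}\Big).
$$

Since $(j+1)^2\ge1+3j$, the series is less than $0.9$. The right side is therefore at most $10\sqrt{2/n}\,\sigma_*\le15\,\sigma_*/\sqrt n$. This proves the first claim.

*Truncation.* Fix $\tau\ge t_L$ and run the algorithm on $X\vee\tau$ with the bounds $L\vee\tau$ and $U\vee\tau$. The new lower bound has Value-at-Risk $\tau$, and $d_t$, $\mathbb B_t$, $a(t)$ are unchanged for $t\ge\tau$. The new variance constant is thus $\sup_{t\ge\tau}\sigma(t)$. By (4.1), truncation adds an error of at most $\Gamma(\tau)$. Taking the infimum over $\tau$ gives $e_n\le50\,\omega_n$. ∎

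### 4.2. Attaining the variance constant

When $F_X$ is nearly flat, minimizing an estimate of $F_X$ can introduce a bias of order $n^{-1/2}$. A sharp bound that is uniform over $\mathcal X$ must account for this. The next lemma shows that minimization does no asymptotic harm if the noise is affine in the threshold. For a continuous $h:[0,1]\to[0,\infty)$ with minimum $0$, let

$$
\Phi_h(y_0,y_1)=\min_{0\le u\le1}\{h(u)+(1-u)y_0+uy_1\}.
$$

**Lemma 4.3.** *Let $N_n\to\infty$, and let $\mathcal V_n$ be families of centered random vectors $V=(V_0,V_1)$ with second moments bounded uniformly in $V$ and $n$. Assume that*

$$
\sup_{V\in\mathcal V_n}\mathbb E\big[|V|^2\,\mathbb I\{|V|>\delta\sqrt{N_n}\}\big]\to0\qquad\text{for every }\delta>0.\tag{4.5}
$$

*If $Y$ is $N_n^{-1/2}$ times a sum of $N_n$ independent copies of $V$, then*

$$
\mathbb E[\Phi_h(Y)^2]\le\max\{\mathbb V[V_0],\mathbb V[V_1]\}+o(1),
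$$

*uniformly in $h$ and in $V\in\mathcal V_n$.*

*Proof.* First let $(Y_0,Y_1)$ be a centered Gaussian vector, and put $\Delta=Y_1-Y_0$. Write $Y_0=W+c\Delta$, with $W$ centered and independent of $\Delta$. Then

$$
\Phi_h(Y)=W+c\Delta+\min_u\{h(u)+u\Delta\}.
$$

The last term depends only on $\Delta$. It lies between $0$ and $\Delta$, because $h\ge0$ and $\min h=0$. Independence gives

$$
\mathbb E[\Phi_h(Y)^2]\le\mathbb V[W]+\max\{c^2,(c+1)^2\}\,\mathbb V[\Delta]=\max\{\mathbb V[Y_0],\mathbb V[Y_1]\}.
$$

Suppose that the general claim fails by a fixed positive amount along a sequence of triples $(n,V,h)$. Pass to a subsequence on which the covariance matrices converge. By (4.5) and the Lindeberg–Feller theorem, $Y$ converges in distribution to a centered Gaussian vector with the limiting covariance. Since the second moments also converge, a Skorokhod coupling converges in $L^2$. Every $\Phi_h$ is 1-Lipschitz, so this contradicts the Gaussian inequality. ∎

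The next algorithm spends almost all of its budget on two thresholds that bracket $t_X$. Between them it interpolates linearly and adds a correction from a smaller sample. It is defined for all $n$ so large that $N\ge1$ and $2\eta<\min\{\alpha,\beta\}$.

> **Algorithm 4.2.** Asymptotically optimal estimation of $\mathrm{CVaR}_\beta$.
>
> **Input:** $L$, $U$, $\beta$, and $n$. Set $\eta=n^{-1/4}$, $m=\lceil n^{7/8}\rceil$, and $N=n-2m$. **Output:** Estimate $\widehat C_n$.
>
> 1. Evaluate $X$ at $m$ samples from $\rho$. Let $s_0$ and $s_1$ be the empirical Values-at-Risk at levels $\beta-\eta$ and $\beta+\eta$, projected onto $[t_L,t_U]$. For $u\in[0,1]$ put $s_u=(1-u)s_0+us_1$ and
> $$\chi_u(x)=(x-s_u)_+-(1-u)(x-s_0)_+-u(x-s_1)_+.$$
> 2. From $m$ further samples from $\rho$, compute the sample mean $\widehat\chi_u$ of $\chi_u(X)$. Also compute $\widehat v$ by replacing the two expectations in (2.2), at $t=s_0$, by sample means.
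> 3. Compute $\widehat F(s_0)$ and $\widehat F(s_1)$ from a common set of $N$ new samples.
>    - (a) If $\widehat v\le\sigma_*^2$, sample from $\varphi^\epsilon$ and average $s_i+P_\epsilon(X-s_i)_+/\alpha$.
>    - (b) Otherwise set $A=a(s_0)+2\eta$ and sample from $\varphi=(1-\eta)\varphi_{s_0,A}+\eta\,\varphi_{s_0,1}$. Use (3.7) with the control variates of $(s_0,A)$ and the weight $\rho/\varphi$.
> 4. Return $\min_{u}\{(1-u)\widehat F(s_0)+u\widehat F(s_1)+\widehat\chi_u/\alpha\}$, projected onto $[C[L],C[U]]$.

The samples of steps 1 and 2 are independent and can be drawn together, so there are two rounds.

**Theorem 4.4.** *The estimator of Algorithm 4.2 satisfies*

$$
\limsup_{n\to\infty}\ \sup_{X\in\mathcal X}\ n\,\|\widehat C_n-C[X]\|^2\le\sigma_*^2.\tag{4.6}
$$

*In addition, for every $X\in\mathcal X$,*

$$
\limsup_{n\to\infty}\ n\,\|\widehat C_n-C[X]\|^2\le\min\{\sigma_*^2,\ \sigma^2_{\rm IS}[X]\}.\tag{4.7}
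$$

*In particular, if $\sigma_{\rm MC}[X]>0$, then*

$$
\limsup_{n\to\infty}\frac{n\,\|\widehat C_n-C[X]\|^2}{\sigma_{\rm MC}^2[X]}\le\min\Big\{\Pr[\mathbb G^\epsilon],\ \frac{(\mathbb E[\epsilon_r\mathbb I_{\mathbb G^\epsilon}])^2}{\mathbb V[(X-t_X)_+]}\Big\}.\tag{4.8}
$$

*Proof.* All $o(1)$ terms below are uniform in $X\in\mathcal X$.

*The bracket.* Let $\mathcal E$ be the event that the empirical distribution function in step 1 is uniformly within $\eta$ of the true one. The Dvoretzky–Kiefer–Wolfowitz inequality [13] gives $\Pr[\mathcal E^c]\le2\exp(-2m\eta^2)$. The error never exceeds $C[U]-C[L]$, so $\mathcal E^c$ contributes $o(1/n)$ to the mean squared error.

On $\mathcal E$ the two empirical quantiles lie on either side of $t_X$, and the projection moves them towards $t_X$. Thus

$$
s_0\le t_X\le s_1,\qquad \Pr[X\le s_0]\ge\beta-2\eta,\qquad \Pr[X<s_1]\le\beta+2\eta.
$$

Consequently,

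$$
q_X(s_0)\le a(s_0)+2\eta,\qquad \Pr[s_0<X<s_1]\le4\eta,\qquad s_0\ge t_{X,n}:=t_L\vee\mathrm{VaR}_{\beta-2\eta}[X].\tag{4.9}
$$

We now condition on an outcome of step 1 in $\mathcal E$. The following estimates are uniform in this outcome.

*The second pilot.* Let $R(u)=(\widehat\chi_u-\mathbb E[\chi_u(X)])/\alpha$. We have $\chi_0=0$ and, for almost every $u$,

$$
|\partial_u\chi_u(x)|\le(s_1-s_0)\,\mathbb I\{s_0<x<s_1\}.
$$

Therefore

$$
\big\|\sup_u|R(u)|\big\|\le\int_0^1\|R'(u)\|\,du\le\frac{t_U-t_L}{\alpha}\sqrt{\frac{4\eta}{m}}=o(n^{-1/2}).\tag{4.10}
$$

Next, $(X-s_0)_+\le\bar U:=(U-t_L)_+\in L^2_\rho$. For every $c>0$, truncation at $c$ bounds the mean absolute error of the sample second moment by $c/\sqrt m+2\,\mathbb E[\bar U^2\mathbb I\{\bar U^2>c\}]$. The sample first moment has $L^2$ error at most $\|\bar U\|/\sqrt m$. Hence

$$
\mathbb E|\widehat v-v_X(s_0)|=o(1).\tag{4.11}
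$$

*The main sample.* Condition also on step 2. The vector $(\widehat F(s_i)-F_X(s_i))_{i=0,1}$ is an average of $N$ independent copies of a centered vector $V$. Let $v_{\max}$ be the larger of its two variances.

In case (a), $v_{\max}=v_X(s_0)$. The components of $V$ are dominated by $(\bar U+\mathbb E[\bar U])/\alpha$, which is square integrable under the fixed density $\varphi^\epsilon$.

In case (b), the inequality $\varphi\ge(1-\eta)\varphi_{s_0,A}$, together with (3.8), Lemma 3.3, (4.9), and (3.3), gives

$$
v_{\max}\le\frac{(\sigma_*+\|D\|\sqrt{2\eta}/\alpha)^2}{1-\eta}=\sigma_*^2+o(1).
$$

The inequality $\varphi\ge\eta\varphi_{s_0,1}$ and (3.8) show that the components of $V$ are bounded by $2\,\mathbb E[D]/(\alpha\eta)=o(\sqrt N)$.

The hypotheses of Lemma 4.3 therefore hold for the family of all vectors $V$ that can arise. In both cases the selection rule of step 3 gives

$$
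v_{\max}\le\min\{\sigma_*^2,v_X(s_0)\}+|\widehat v-v_X(s_0)|+o(1).\tag{4.12}
$$

*Conclusion.* By the definition of $\chi_u$,

$$
F_X(s_u)=(1-u)F_X(s_0)+uF_X(s_1)+\mathbb E[\chi_u(X)]/\alpha.
$$

The function $h(u)=\sqrt N\,(F_X(s_u)-C[X])$ has minimum $0$ because $s_0\le t_X\le s_1$. With $Y_i=\sqrt N\,(\widehat F(s_i)-F_X(s_i))$ we obtain

$$
|\widehat C_n-C[X]|\le N^{-1/2}|\Phi_h(Y)|+\sup_u|R(u)|.
$$

Apply Lemma 4.3 and (4.9)–(4.12), and use $n/N\to1$ and the monotonicity of $v_X$. This gives

$$
n\,\|\widehat C_n-C[X]\|^2\le\min\{\sigma_*^2,\ v_X(t_{X,n})\}+o(1),
$$

which proves (4.6). The Value-at-Risk is left-continuous in its level, so $t_{X,n}\to t_X$ for each $X$. This proves (4.7). Finally, (4.8) follows from (2.3) and (3.2). ∎

## 5. Optimality of the estimators

Section 5.1 constructs QoIs that are hard to distinguish by sampling. Section 5.2 uses them to determine the minimax error. Section 5.3 gives examples and quantifies the benefit of a second round.

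### 5.1. Random quantities of interest

Fix $X^-\in\mathcal X$. For a simple function $p:\Xi\to[0,\frac12]$, consider the variable that, given $\xi$, equals $U(\xi)$ with probability $p(\xi)$ and $X^-(\xi)$ otherwise. Let $\mathcal C(p)$ be its CVaR.

We often take $X^-=\min\{L\vee t,U\}$ with $t\in[t_L,t_U]$. Suppose that $p$ is $(t,a(t))$-feasible. The variable then exceeds $t$ with probability $\Pr[L>t]+\mathbb E[p\,\mathbb I_{\mathbb B_t}]\le\alpha$. It is at least $t$ with probability $\Pr[U\ge t]\ge\alpha$. By (2.1),

$$
\mathcal C(p)=F_L(t)+\mathbb E[p\,d_t]/\alpha.\tag{5.1}
$$

**Lemma 5.1.** *Consider an $n$-sample estimator with worst-case error $\mathrm{err}$ on $\mathcal X$.*

*(a) Let $X^-\in\mathcal X$, and let $p_0,p_1:\Xi\to[0,\frac12]$ be simple functions with $\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}\ge\gamma>0$ on $\Xi$. Then*

$$
\mathrm{err}\ge\tfrac12\gamma^n\,|\mathcal C(p_1)-\mathcal C(p_0)|.
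$$

*(b) Let $t\in[t_L,t_U]$, let $p$ be simple and $(t,a(t))$-feasible, and let $\delta>0$. Suppose that for every $X\in\mathcal X$ the expected number of evaluations in $\{p>0\}$ is at most $n'$. Then*

$$
\mathrm{err}^2\ge\frac{J_t(p)^2}{(1+\delta)n'+c},
$$

*where $c\in(0,\infty)$ depends only on $p$ and $\delta$.*

*Proof.* Since $\xi$ has a density, for any $\varrho>0$ we can partition $\Xi$ into finitely many cells of probability at most $\varrho$ on which the given simple functions are constant. For a function $p$ that is constant on the cells, give each cell an independent Bernoulli bit whose mean is the value of $p$ there. Let $z$ be the vector of bits, and let $X_z\in\mathcal X$ equal $U$ on cells with bit $1$ and $X^-$ on the others.

By independence, $\Pr[X_z>s]$ has variance at most $\varrho/4$ as a function of $z$. Likewise, $\mathbb E[(X_z-t_U)_+]$ has variance at most $\varrho\|D\|^2/4$. The numbers $C[X_z]$ and $\mathcal C(p)$ are the minima over $[t_L,t_U]$ of $F_{X_z}$ and of its mean over $z$, respectively. Integrating the derivative of $F_{X_z}$ from $t_U$ gives

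$$
\|C[X_z]-\mathcal C(p)\|\le\delta_\varrho:=\frac{\sqrt\varrho\,(\|D\|+t_U-t_L)}{2\alpha}.
$$

On the random input $X_z$, the estimator therefore satisfies

$$
\|\widehat C-\mathcal C(p)\|\le\mathrm{err}+\delta_\varrho.\tag{5.2}
$$

The value $X_z(\xi)$ is determined by $\xi$ and the bit of its cell. For fixed internal randomness, the estimator is thus a decision tree of depth at most $n$ that reads no bit twice. The probability of a leaf is the product of the probabilities of the bits on its path. We regard the internal random variable and the leaf together as the observation.

(a) Let $P_0,P_1$ be the laws of the observation under $p_0,p_1$. Induction on the depth gives $\int\sqrt{dP_0\,dP_1}\ge\gamma^n$. By the triangle inequality, the Cauchy–Schwarz inequality, and (5.2),

$$
\gamma^n|\mathcal C(p_1)-\mathcal C(p_0)|\le\int\big(|\widehat C-\mathcal C(p_0)|+|\widehat C-\mathcal C(p_1)|\big)\sqrt{dP_0\,dP_1}\le2(\mathrm{err}+\delta_\varrho).
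$$

Let $\varrho\to0$.

(b) We may assume that $J_t(p)>0$. Take $X^-=\min\{L\vee t,U\}$ and

$$
p_\theta=p-\theta\sqrt{p(1-p)},\qquad0\le\theta\le\theta_0.
$$

Since $p$ is simple, we can choose $\theta_0>0$, depending only on $p$ and $\delta$, such that $p_\theta\ge0$ and $p(1-p)\le(1+\delta)p_\theta(1-p_\theta)$. Each $p_\theta$ is feasible, so (5.1) gives $\mathcal C(p_\theta)=\mathcal C(p)-\theta J_t(p)$.

A bit in $\{p>0\}$ has Fisher information $p(1-p)/(p_\theta(1-p_\theta))\le1+\delta$ about $\theta$. The other bits are constant. The score of the observation is the sum of the scores of the bits read, and these are martingale differences. Its Fisher information therefore satisfies $I(\theta)\le(1+\delta)n'$.

The likelihood is polynomial in $\theta$ and its support does not depend on $\theta$. For such a model and a smooth prior density $\mu$ vanishing at the endpoints, the van Trees inequality [6] states that every estimator of $\theta$ has Bayes mean squared error at least

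$$
\Big(\int I\mu\,d\theta+\int\frac{(\mu')^2}{\mu}\,d\theta\Big)^{-1}.
$$

Take $\mu(\theta)=(2/\theta_0)\sin^2(\pi\theta/\theta_0)$, for which the second integral is $c=4\pi^2/\theta_0^2$. Apply the inequality to $(\mathcal C(p)-\widehat C)/J_t(p)$, use (5.2), and let $\varrho\to0$. ∎

### 5.2. The minimax error

**Theorem 5.2.** *Let $\xi$ have a density, let $X_r,\epsilon_r\in L^2_\rho(\Xi)$ with $\epsilon_r\ge0$, and let $\beta\in(0,1)$. The minimax error of Definition 2.1 satisfies*

$$
\lim_{n\to\infty}\sqrt n\,e_n=\sigma_*
\qquad\text{and}\qquad
\frac{\omega_n}{13}\le e_n\le50\,\omega_n\quad\text{for every }n\ge1.
$$

*Proof.* The upper bounds are Theorems 4.4 and 4.2.

The function $\sqrt{p(1-p)}$ is increasing on $[0,\frac12]$. Approximation from below thus shows that simple functions suffice in the definition of $\sigma(t)$. Lemma 5.1(b) with $n'=n$ and $\delta\to0$ gives $\liminf\sqrt n\,e_n\ge\sigma(t)$ for all $t\in[t_L,t_U]$. With Lemma 3.2, this proves the limit.

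For the remaining bound, put $\nu=n+1$ and $\gamma=\sqrt{1-1/\nu}$. Then $\gamma^n\ge\mathrm e^{-1/2}>0.6$. Define

$$
\tau=\min\{t\ge t_L:\Pr[U>t]-\alpha\le n\,a(t)\}\le t_U.
$$

Since $\Pr[\mathbb B_t]=a(t)+\Pr[U>t]-\alpha$, monotonicity shows that, for $t\ge t_L$,

$$
\Pr[\mathbb B_t]\le\nu\,a(t)\quad\Longleftrightarrow\quad t\ge\tau.\tag{5.3}
$$

First take $X^-=L$, $p_0=0$, and $p_1=1/\nu$. The variable associated with $p_1$ exceeds $t\ge t_L$ with probability $\Pr[L>t]+\Pr[\mathbb B_t]/\nu$. By (5.3), its Value-at-Risk is $\tau$. As it is at least $L$, we get $\mathcal C(p_1)\ge F_L(\tau)=\mathcal C(p_0)+\Gamma(\tau)$. Lemma 5.1(a) gives

$$
e_n\ge0.3\,\Gamma(\tau).\tag{5.4}
$$

Next let $t\in[\tau,t_U]$ and $X^-=\min\{L\vee t,U\}$. For a simple $(t,a(t))$-feasible $p$, set

$$
\delta=(2\nu)^{-1/2},\qquad p_1=\tfrac12(p+1/\nu),\qquad p_0=(\sqrt{p_1}-\delta)^2.
$$

Then $\delta\le\sqrt{p_1}$ and $0\le p_0\le p_1\le\frac12$. Both functions are feasible by (5.3). Furthermore,

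$$
p_1-p_0\ge\delta\sqrt{p_1}\ge\sqrt{\frac{p}{4\nu}}\ge\sqrt{\frac{p(1-p)}{8n}}.
$$

Because $p_0,p_1\le\frac12$, we have $0\le\sqrt{1-p_0}-\sqrt{1-p_1}\le\sqrt{p_1}-\sqrt{p_0}=\delta$. Hence

$$
\sqrt{p_0p_1}+\sqrt{(1-p_0)(1-p_1)}\ge1-\delta^2\ge\gamma.
$$

Lemma 5.1(a) and (5.1) give $e_n\ge0.3\,J_t(p)/\sqrt{8n}$. Taking suprema over $p$ and $t$, and using Lemma 3.2 for $t>t_U$, we obtain

$$
e_n\ge\frac{0.3}{\sqrt{8n}}\sup_{t\ge\tau}\sigma(t).\tag{5.5}
$$

Inequalities (5.4) and (5.5) imply $\omega_n\le(1+\sqrt8)\,e_n/0.3\le13\,e_n$. ∎

### 5.3. Examples and the benefit of a second round

Suppose that $\epsilon_r\equiv\epsilon$ and that $X_r$ has a continuous distribution function. Then (3.2) reads $\epsilon\le\sigma_*\le\epsilon P_\epsilon/\alpha$. For fixed $X_r$ we have $P_\epsilon\to\alpha$ as $\epsilon\to0$, so $\sigma_*/\epsilon\to1$. For comparison, replacing $X$ by $X_r$ guarantees the error $\epsilon$ [9, section 3].

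At the other extreme, let $L\equiv0$, $U\equiv1$, and $\beta\ge\frac12$. Jensen's inequality shows that $t=0$ and $p\equiv\alpha$ are optimal, so $\sigma_*=\sqrt{\beta/\alpha}$. For small $\alpha$ this is far below the upper bound $1/(2\alpha)$ in (3.2), which ignores the constraint on the tail mass.

The last result applies to every estimator that samples from a biasing density fixed in advance, with any control variates and any postprocessing.

**Theorem 5.3.** *For every density $\rho$, every $\beta\in(0,1)$, and every integer $K\ge1$, there are bounded $X_r$ and $\epsilon_r$ with $\sigma_*>0$ such that*

$$
\liminf_{n\to\infty}\Big(\frac{e_n^{\rm non}}{e_n}\Big)^2\ge\frac K{24}.
$$

*Proof.* Let $c=\alpha\beta4^{-K}/2$. Choose disjoint sets $E_0,\dots,E_K$ with $\Pr[E_0]=\alpha$ and $\Pr[E_k]=\beta2^{-k}$ for $k\ge1$. On $E_k$ with $k\ge1$, set $L=0$ and $U=k$. On $E_0$, let $L=U$ take values in $\{0,\dots,K\}$ such that

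$$
\Pr[E_0\cap\{L\le k-1\}]=c\,2^k,\qquad k=1,\dots,K.
$$

Set $L=U=0$ elsewhere. Then $t_L=0$, and $d_t=0$ for $t\ge K$.

For $t\in[k-1,k)$ we have $a(t)=c2^k$, and $d_t$ vanishes outside $\mathbb B_t=\bigcup_{j\ge k}E_j$. By the Cauchy–Schwarz inequality,

$$
\alpha^2\sigma(t)^2\le a(t)\,\mathbb E[d_t^2]\le c\,2^k\sum_{j\ge k}\beta2^{-j}(j-k+1)^2\le12\beta c.
$$

Thus $\alpha^2\sigma_*^2\le12\beta c$.

Since $\Pr[\mathbb B_{k-1}]>a(k-1)$, we have $k-1<t_U$. The function $p_k=(c4^k/\beta)\mathbb I_{E_k}$ is $(k-1,a(k-1))$-feasible, and

$$
J_{k-1}(p_k)^2\ge\frac{\beta c}{2\alpha^2}\ge\frac{\sigma_*^2}{24}.
$$

In particular $\sigma_*>0$. For any nonadaptive estimator there is a $k\in\{1,\dots,K\}$ such that the expected number of evaluations in $E_k$ is at most $n/K$, independently of $X$. Apply Lemma 5.1(b) with $p_k$ and $n'=n/K$, and let $n\to\infty$ and then $\delta\to0$. This gives $\liminf n(e_n^{\rm non})^2\ge K\sigma_*^2/24$. Theorem 5.2 completes the proof. ∎

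## 6. Conclusions

We have determined the worst-case accuracy of CVaR estimation from $n$ FOM values and a square-integrable certified ROM, for parameters with a density. The leading constant is exactly $\sigma_*$, and $\omega_n$ describes the error at every budget up to absolute factors. An estimator with two rounds attains $\sigma_*$ and retains the asymptotic variance guarantee of [9] for each QoI. No nonadaptive method comes within a fixed factor of $\sigma_*$ for all ROMs.

The results count only FOM evaluations and require a valid error bound. The lower bounds concern all measurable QoIs that satisfy this bound. They do not exclude faster convergence under additional smoothness, or when FOM states are used to refine the ROM as in [8]. The constants $13$ and $50$ and the pilot sizes were chosen to keep the proofs short, and we have not tested the algorithms numerically. Including the cost of ROM evaluations in the analysis remains open.
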